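# A Note on the Positivity of Random Legendre Series Priors

Claude

*Autonomous unpublished manuscript*

## Summary

A Legendre series with independent normal coefficients can serve as the mean of a Poisson regression model only if it is positive. We show that for a series of degree $n$ this has probability

$$\exp\Big\{-\frac{8\pi}{3\,\Gamma(1/4)^4}\Big(\log n-\frac74\log\log n\Big)^3+O(\log^2 n)\Big\}.$$

For even $n$, the probability of having no real zero obeys the same formula. We also show that the series, conditioned on positivity and divided by $\log n$, converges to the deterministic function $\sqrt{2/\pi}\,(1-x^2)^{-1/4}$. The proofs use a change of variable that turns the series into a nearly stationary log-correlated field on an interval of length $2\log n$.

*Key words:* entropic repulsion; Legendre polynomials; log-correlated field; persistence probability; Poisson regression; series prior.

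## 1 Introduction

Pillai, Wolpert & Clyde (2007) illustrate their study of Poisson regression with a prior under which the mean function is a Legendre series of random degree, with independent and identically distributed normal coefficients. Their parameter space contains only functions bounded below by some $\gamma>0$, so the prior has to be restricted to that set. Two questions follow. How much of the prior survives the restriction, and what do the surviving functions look like?

The first is a persistence problem for a random polynomial. In the monomial basis the probability of having no real zero decays like a power of the degree $n$ (Dembo et al., 2002; Dembo & Mukherjee, 2015), and for Weyl polynomials its logarithm is of order $-\sqrt n$ (Can & Pham, 2019). For the Legendre basis we know of no earlier result, even on the order of decay.

The closest work concerns Gaussian fields above a hard wall. Bolthausen, Deuschel & Giacomin (2001) found the leading term of the positivity probability for the planar free field, and the height to which the conditioned field is repelled. Fels, Louidor & Wu (2026) found the order of the second term; see also the recent preprint arXiv:2612.22217. For branching random walk the second term is known exactly (Roy, 2024; Fels, Hartung & Louidor, 2024). These fields have a Markov property. Feldheim, Feldheim & Muirhead (2026) obtain the leading term for stationary fields with a spectral singularity at the origin. The Legendre series has neither structure.

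This note answers both questions, with exact constants in the first two terms of the log probability. Our lower bound shifts the field above its typical minimum, as in Bolthausen et al. (2001). Our upper bound thins the index set and applies Slepian's inequality, a device from the study of maxima (Bramson & Zeitouni, 2012; Acosta, 2014). Both bounds work on blocks of length about $1/\log n$, the scale that also governs the branching random walk. The limit shape then follows from convexity and a maximum principle.

## 2 Main Result

Let $P_k(x)\equiv\frac1{2^kk!}\frac{d^k}{dx^k}(x^2-1)^k$, so that $P_k(1)=1$. For $b=(b_0,\dots,b_n)\in\mathbb R^{n+1}$ and a fixed $\gamma\ge0$, set

$$\theta_b(x)\equiv\sum_{k=0}^nb_kP_k(x),\qquad \Omega_n\equiv\{b:\ \theta_b\ge\gamma\text{ on }[-1,1]\}.$$

The constant term is needed, since without it $\theta_b$ integrates to zero. Let $\beta$ be standard normal in $\mathbb R^{n+1}$, and set

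$$p_n(\gamma)\equiv\mathbb P(\beta\in\Omega_n),\qquad L\equiv\log n,\qquad a\equiv\sqrt{2/\pi},\qquad A\equiv\frac{\Gamma(1/4)^4}{4\pi^2},\qquad \kappa\equiv\frac{a^2}{3A}=\frac{8\pi}{3\,\Gamma(1/4)^4}.$$

**Theorem 2.1.** *For each $\gamma\ge0$, as $n\to\infty$,*

$$-\log p_n(\gamma)=\kappa\big(L-\tfrac74\log L\big)^3+O(L^2).\tag{1}$$

*For even $n$, the same holds with $p_n(\gamma)$ replaced by the probability that $\theta_\beta$ has no zero in $\mathbb R$.*

**Theorem 2.2.** *For each $\gamma\ge0$,*

$$\lim_{n\to\infty}\mathbb E\bigg[\int_{-1}^1\Big(\frac{\theta_\beta(x)}{\log n}-\frac{\sqrt{2/\pi}}{(1-x^2)^{1/4}}\Big)^2dx\ \bigg|\ \beta\in\Omega_n\bigg]=0.$$

Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that do not depend on $n$. Substitute $x=\tanh u$ and set

$$s(u)\equiv\operatorname{sech}u=\sqrt{1-x^2},\qquad N(u)\equiv n\,s(u),\qquad \chi(u)\equiv1\wedge\sqrt{N(u)}.$$

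Then $e^{L-|u|}\le N(u)\le2e^{L-|u|}$ and $N(v)\ge e^{-|u-v|}N(u)$. Define $\phi=(\phi_0,\dots,\phi_n)$ and the rescaled series by

$$\phi_k(u)\equiv\sqrt{s(u)}\,P_k(\tanh u),\qquad Z_b(u)\equiv\langle b,\phi(u)\rangle,\qquad K(u,v)\equiv\langle\phi(u),\phi(v)\rangle .$$

Thus $K$ is the covariance of $Z_\beta$, and $b\in\Omega_n$ if and only if $Z_b\ge\gamma\sqrt s$ on $\mathbb R$. We will compare $K$ with the stationary kernel

$$G(t)\equiv\frac1\pi\int_0^\pi\frac{d\omega}{\sqrt{2\cosh t-2\cos\omega}}=\sum_{j\ge0}\binom{2j}{j}^216^{-j}e^{-(2j+1/2)|t|}.$$

The series comes from Parseval's identity for $(1-z)^{-1/2}$, and its coefficients are $1/(\pi j)+O(j^{-2})$. Hence $G$ is convex and decreasing on $(0,\infty)$, with $G(t)\le Ce^{-t/2}$ for $t\ge1$, and

$$G(t)=\pi^{-1}\log(1/t)+O(1)\quad(0<t\le1),\qquad |G'(t)|\le C/t,\quad G''(t)\le C/t^2\quad(t>0).\tag{2}$$

For $0<\eta<1$, let $G_\eta\le G$ be the even function that equals $G$ on $[\eta,\infty)$ and follows the tangent to $G$ at $\eta$ on $[0,\eta]$.

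**Lemma 2.3.** *We have $\int_{\mathbb R}G=A$, and the following hold.*

1. *$0\le K(u,v)\le2G(u-v)$ and $|K(u,v)-G(u-v)|\le CN(u)^{-1/2}H(u-v)$, where $H(t)\equiv(1+|t|^{-1/2})e^{-|t|/4}$.*
2. *If $N(u)\ge1$ and $|u-v|\le1$, then $K(u,v)=-\pi^{-1}\log\big(|u-v|\vee N(u)^{-1}\big)+O(1)$. For every $u$, $K(u,u)\le L/\pi+C$.*
3. *$|\phi_k(u)|\le\sqrt{s(u)}\wedge C(k+1)^{-1/2}$ and $|\phi'(u)|^2\le C\big(N(u)+N(u)^2\big)$.*
4. *$\sum_{k\text{ even}}\phi_k(u)\ge0$. For each fixed $N_0$, this sum is at least $c(N_0)\sqrt{nN(u)}$ when $N(u)\le N_0$.*
5. *$\big|\sum_{j=k}^n\phi_j(u)\big|\le C\sqrt{(n-k+1)/N(u)}$ for $0\le k\le n$.*

*Proof.* See the Appendix. ∎

We also need the following result on maxima. Set $M(z)\equiv a\big(\log z-\frac34\log\log z\big)$.

**Lemma 2.4** (Acosta, 2014, Theorem 1.1, rescaled). *Let $Y$ be a continuous centered Gaussian process on $[0,1]$ such that*

$$\big|\mathsf{Cov}\big(Y(x),Y(x')\big)+\pi^{-1}\log\big(|x-x'|\vee z^{-1}\big)\big|\le C_0$$

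*for all $x,x'$, and $\mathbb E\big(Y(x)-Y(x')\big)^2\le C_0z|x-x'|$ when $|x-x'|\le1/z$. There are constants $c,C,z_0$, depending only on $C_0$, such that $\mathbb P\big(|\max Y-M(z)|\ge y\big)\le Ce^{-cy}$ for $z\ge z_0$ and $y\ge0$.*

The published statement concerns an arbitrary family of processes indexed by $z$. Choosing a violating process for each $z$ that has one shows that $z_0$ can be taken uniform.

Let $I$ be an interval of length $\delta\le1$ containing $u$, with $z\equiv\delta N(u)$ large, and let $\bar Z_I$ be the average of $Z_\beta$ over $I$. By Lemma 2.3(2), the variance of $\bar Z_I$ and its covariance with each $Z_\beta(v)$, $v\in I$, equal $\pi^{-1}\log(1/\delta)+O(1)$. With Lemma 2.3(3), this shows that $Z_\beta-\bar Z_I$, rescaled to $[0,1]$, satisfies Lemma 2.4 with an absolute $C_0$. Therefore

$$\mathbb P\Big(\big|\max_I(Z_\beta-\bar Z_I)-M\big(\delta N(u)\big)\big|\ge y\Big)\le Ce^{-cy}.\tag{3}$$

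*Proof of Theorem 2.1.* Define

$$\ell(u)\equiv(L-\log L-|u|)_+,\qquad f\equiv a\big(\ell-\tfrac34\log(1+\ell)\big),\qquad \mathcal E\equiv\frac1{2A}\int f^2,\qquad h\equiv\frac1A\int f(u)\phi(u)\,du .$$

The function $f$ is even and 1-Lipschitz, with $0\le f\le(\log N)_+$. Writing $T=L-\log L$,

$$\mathcal E=\frac{a^2}{A}\Big(\frac{T^3}3-\frac34T^2\log T+O(T^2)\Big)=\kappa\big(L-\tfrac74\log L\big)^3+O(L^2).$$

Next, $AZ_h(u)=\int K(u,v)f(v)\,dv$, while $|G*f-Af|\le\int|t|G(t)\,dt$. If $N(u)\ge1$, Lemma 2.3(1) gives $|AZ_h-G*f|\le CN^{-1/2}(1+f)\le C$ at $u$. If $N(u)<1$, then $f(u)=0$ and $0\le AZ_h\le2\,G*f\le C$ at $u$. Hence

$$Z_h\ge0,\qquad |Z_h-f|\le C,\qquad |h|^2=\frac1A\int fZ_h=2\mathcal E+O(L^2).\tag{4}$$

The probability of having no real zero is at most $2p_n(0)$. The theorem therefore reduces to two bounds.

**I) Lower bound.** With probability at least $\exp(-\mathcal E-CL^2)$, we have $\beta\in\Omega_n$ and, if $n$ is even, also $\theta_\beta>0$ on $\mathbb R$.

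**II) Upper bound.** For $\tau\in\{0,1\}$ and each fixed $B\ge0$,

$$\mathbb P\big(Z_\beta\ge\tau f-B\text{ on }\mathbb R\big)\le\exp\big(-(1+\tau)^2\mathcal E+CL^2\big).$$

The case $\tau=1$ is needed only for Theorem 2.2.

### 2.1 The lower bound

We build a symmetric set $S$ of probability at least $e^{-CL^2}$ and then translate it. By the Gaussian correlation inequality (Royen, 2014), the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.

Let $\delta\in[1/L,2/L)$ be a power of two. Let $T_0\equiv\lfloor L-\log L-C\rfloor$, with $C$ large enough that (3) applies to all intervals of length $\delta$ in $[-T_0,T_0]$. We impose four groups of constraints on $\beta$.

(a) For each dyadic interval $I\subset[-T_0,T_0]$ of length $\delta$, require $\max_I|Z_\beta-\bar Z_I|\le\min_If+C$. Since $M(\delta N)=f+O(1)$ on $I$, each constraint has probability at least $1/2$ for large $C$, by (3) and symmetry. There are $O(L^2)$ of them.

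(b) For each dyadic $I\subset[-T_0,T_0]$ of length $2^j\delta<1$, $j\ge0$, with parent $I'$, require $|\bar Z_I-\bar Z_{I'}|\le2^{-j}$. For those of length one, require $|\bar Z_I|\le1$. These variables have bounded variance, by Lemma 2.3(2). So level $j$ has $O(2^{-j}L^2)$ constraints, each of probability at least $c2^{-j}$, and the product over all levels is at least $e^{-CL^2}$.

(c) If $|u|\ge T_0$, then $\tanh u=\pm\cos\alpha$ with $0<\alpha\le\alpha_0\equiv CL/n$. For each sign and each $j\ge0$, require

$$\frac{\alpha_0^j}{j!}\,\Big|\frac{d^j}{d\alpha^j}\theta_\beta(\pm\cos\alpha)\Big|_{\alpha=0}\le2^{-j-1}.$$

By Taylor's formula, this forces $|\theta_\beta(\tanh u)|\le1$ for $|u|\ge T_0$. By Bernstein's inequality for trigonometric polynomials, the ratio of standard deviation to threshold in the $j$th constraint is at most $2\sqrt{n+1}\,(2n\alpha_0)^j/j!$. This is at most $e^{CL}$ for all $j$, and at most $e^{-j}$ once $j$ exceeds a large multiple of $L$. The product of the probabilities is again at least $e^{-CL^2}$.

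(d) Set $T_k^\pm(b)\equiv\sum_{j=k}^n(\pm1)^jb_j$, and require $|T_k^\pm(\beta)|\le2\sqrt{n-k+1}$ for all $k$. For each sign and each dyadic range of $n-k+1$, this has probability at least $1/2$ by Kolmogorov's inequality. There are $O(L)$ ranges.

Let $S$ be the set where all the constraints hold. Then $\mathbb P(\beta\in S)\ge e^{-CL^2}$, and $|Z_b|\le f+C\chi$ on $\mathbb R$ for $b\in S$.

The translation is $h$ plus three corrections. For a large constant $D$, define

$$h^{(1)}_k\equiv\frac{\mathbf 1_{\{k\text{ even}\}}}{\sqrt{n-k+1}},\qquad h^{(2)}\equiv\int_{|u|\le L-D}\phi(u)\,du,\qquad h^{(3)}_k\equiv\frac{\mathbf 1_{\{k\text{ even}\}}}{\sqrt n}.$$

By Lemma 2.3(1, 3, 4), each $Z_{h^{(i)}}$ is bounded and each $|h^{(i)}|^2$ is $O(L)$. Moreover $|Z_{h^{(1)}}|\le C\chi$, both $Z_{h^{(2)}}$ and $Z_{h^{(3)}}$ are nonnegative, and

$$Z_{h^{(2)}}(u)\ge A/4\quad(|u|\le L-D),\qquad Z_{h^{(3)}}(u)\ge c(D)\chi(u)\quad(|u|\ge L-D).\tag{5}$$

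For the first inequality, note that $Z_{h^{(2)}}(u)\ge\int_0^{L-D}G-Ce^{-D/2}$ on that range.

The vectors $h,h^{(1)},h^{(2)},h^{(3)}$ have vanishing odd coordinates, so $T_k^+$ and $T_k^-$ agree on them. For even $n$, Lemma 2.3(5) and direct summation give

$$\frac{|T_k^\pm(h)|}{\sqrt{n-k+1}}\le C,\qquad \frac{T_k^\pm(h^{(1)})}{\sqrt{n-k+1}}\ge\frac12,\qquad \frac{|T_k^\pm(h^{(2)})|}{\sqrt{n-k+1}}\le Ce^{-D/2},\qquad T_k^\pm(h^{(3)})\ge0 .$$

Set $g\equiv h+B_1h^{(1)}+B_2h^{(2)}+B_3h^{(3)}$, with the constants chosen in the following order.

1. Choose $B_1$ so that $T_k^\pm(h+B_1h^{(1)})\ge4\sqrt{n-k+1}$ for even $n$.
2. By (4), and because $f=0$ where $\chi<1$, there is $C_1>0$ with $Z_b+Z_h+B_1Z_{h^{(1)}}-\gamma\sqrt s\ge-C_1\chi$ for all $b\in S$. Put $B_2\equiv8C_1/A$.
3. Choose $D$ so that (5) holds and $B_2|T_k^\pm(h^{(2)})|\le\sqrt{n-k+1}$.
4. Put $B_3\equiv2C_1/c(D)$.

For $b\in S$ we now have $Z_{b+g}>\gamma\sqrt s$, that is, $\theta_{b+g}>\gamma$ on $(-1,1)$. For even $n$ we also have $T_k^\pm(b+g)>0$ for all $k$. On $[1,\infty)$ the three-term recurrence gives $1=P_0\le P_1\le\cdots$. Summing by parts, with $P_{-1}\equiv0$,

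$$\theta_{b+g}(\pm x)=\sum_{k=0}^nT_k^\pm(b+g)\,\big[P_k(x)-P_{k-1}(x)\big]>0\qquad(x\ge1).$$

Finally, $\langle h,h^{(i)}\rangle=A^{-1}\int fZ_{h^{(i)}}=O(L^2)$, so $|g|^2=2\mathcal E+O(L^2)$. Since $S$ is symmetric,

$$\mathbb P(\beta\in S+g)=e^{-|g|^2/2}\,\mathbb E\big[\cosh\langle\beta,g\rangle\,\mathbf 1_{\{\beta\in S\}}\big]\ge e^{-\mathcal E-CL^2},$$

which proves I.

### 2.2 The upper bound

Let $\delta\equiv c_0/L$, where $c_0$ is a small absolute constant specified at (7). Set

$$u_j\equiv2j\delta,\qquad w\equiv\frac{1+\tau}{A}\,(f-3\log L)_+,\qquad \lambda_j\equiv2\delta\,w(u_j).$$

Since $A>4$, the function $w$ is 1-Lipschitz and $\lambda_j\le c_0$. We keep only the $O(L^2)$ indices with $\lambda_j>0$; for these, $N(u_j)\ge L^4$. For a constant $Q\ge e$, put $n_j\equiv\lfloor\delta N(u_j)/Q\rfloor$ and define the grids

$$I_j\equiv\{u_j+i\delta/n_j:\ 0\le i\le n_j\}.$$

*A comparison field.* By Pólya's criterion, a continuous even function that is convex and decreases to zero on $[0,\infty)$ is a covariance function. We may therefore take the following independent centered Gaussian objects:

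- a stationary process $\xi$ with covariance $R(t)\equiv G_\delta(t)+\delta e^{-|t|/4}$;
- for each $j$, a vector $V_j$ indexed by $I_j$, with covariance $\pi^{-1}\log(\delta/|u-v|)$ for $u\ne v$ and variance $\pi^{-1}(1+\log n_j)$.

For $V_j$, apply the criterion to $\pi^{-1}(\log(\delta/|t|))_+$, continued by its tangent for $|t|<\delta/n_j$.

Points $u,v$ in different grids are at least $\delta$ apart. Lemma 2.3(1) then gives $K(u,v)\le R(u-v)$, because $L^{-2}\delta^{-1/2}=o(\delta)$. For $u,v\in I_j$, equation (2) and Lemma 2.3(2) give

$$R(u-v)+\mathsf{Cov}\big(V_j(u),V_j(v)\big)=K(u,v)-\mathbf 1_{\{u=v\}}\,\pi^{-1}\log Q+O(1),$$

where the error is bounded by an absolute constant $D_0$. Fix $Q$ with $\log Q\ge2\pi D_0$, and set

$$Y(u)\equiv\xi(u)+V_j(u)+W_j+\zeta(u),\qquad u\in I_j.$$

Here the $W_j$ and $\zeta(u)$ are further independent centered normal variables. Each $W_j$ has variance $D_0$. The variance of $\zeta(u)$ is chosen to make $\mathsf{Var}\,Y(u)=K(u,u)$; it is nonnegative and bounded.

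On $\bigcup_jI_j$, the field $Y$ has the same variances as $Z_\beta$ and covariances at least as large. By the inequality of Slepian (1962), the probability in II is at most $\mathbb P\big(Y\ge\tau f-B\text{ on }\bigcup_jI_j\big)$. Let $v_j\in I_j$ be the point where $V_j$ is smallest. By Markov's inequality, this probability is at most

$$\mathbb E\exp\Big\{\sum_j\lambda_j\big[Y(v_j)-\tau f(u_j)+B+1\big]\Big\}.\tag{6}$$

*The minima.* The piecewise linear interpolation of $V_j$, rescaled to $[0,1]$, satisfies Lemma 2.4 with $z=n_j$ and an absolute $C_0$. Take $c_0$ to be half the resulting constant $c$. Since $M(n_j)=f(u_j)+O(1)$,

$$\mathbb E\exp\{\lambda_jV_j(v_j)\}\le C\exp\{-\lambda_jf(u_j)\}.\tag{7}$$

*The stationary part.* We claim that, for every deterministic choice of the points $v_j\in I_j$,

$$\mathsf{Var}\sum_j\lambda_j\xi(v_j)\le A\int w^2+CL^2.\tag{8}$$

Let $\bar w$ equal $w(u_j)$ on each cell $[u_j,u_{j+1})$, so that $|\bar w-w|\le2\delta$. Let $\xi_j^\circ$ be $\xi(v_j)$ minus the average of $\xi$ over that cell. The sum in (8) equals $\int\bar w\,\xi+\sum_j\lambda_j\xi_j^\circ$, and we bound three terms.

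First, by Young's inequality,

$$\mathsf{Var}\int\bar w\,\xi\le\int R\int\bar w^2\le(A+8\delta)\Big(\int w^2+O(L)\Big)=A\int w^2+O(L^2).$$

Second, the covariance of $\int\bar w\,\xi$ with $\xi(v)$ is $R*w(v)+O(\delta)$, and $R*w$ has a bounded Lipschitz constant. So its covariance with each $\xi_j^\circ$ is $O(\delta)$, and the cross term is $O(L)$.

Third, (2) gives $\mathsf{Var}\,\xi_j^\circ\le2[R(0)-R(2\delta)]\le C$. For $|i-j|\ge2$, the covariance of $\xi_i^\circ$ and $\xi_j^\circ$ is an average of mixed second differences of $R$, with steps at most $2\delta$, at distances at least $2\delta(|i-j|-1)$. By (2) it is $O(|i-j|^{-2})$. Hence $\mathsf{Var}\sum_j\lambda_j\xi_j^\circ\le C\sum_j\lambda_j^2=O(L^2)$, and (8) follows.

Now condition on the $V_j$ in (6). The variables $W_j$ and $\zeta(v_j)$ contribute a factor $e^{O(L^2)}$, and the contribution of $\xi$ is bounded through (8). Then apply (7), noting that $\sum_j\lambda_jf(u_j)=\int wf+O(L)$. The logarithm of (6) is at most

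$$\frac A2\int w^2-(1+\tau)\int wf+CL^2=\frac{(1+\tau)^2}{2A}\int\big[(f\wedge3\log L)^2-f^2\big]+CL^2 .$$

Since $\int(f\wedge3\log L)^2=O(L\log^2L)$, this gives II and completes the proof of Theorem 2.1. ∎

### 2.3 The conditioned series

*Proof of Theorem 2.2.* Let $\nu$ be the law of $\beta$ given $\beta\in\Omega_n$, let $m$ be its mean, and put $d\equiv m-h$. We use two known inequalities.

- Talagrand (1996): $\nu$ and $\mathsf{No}(h,I)$ can be coupled with mean squared distance at most twice the Kullback–Leibler divergence $\mathrm{KL}\big(\nu\,\|\,\mathsf{No}(h,I)\big)$.
- Hargé (2004): since $\Omega_n$ is convex, $\int\Phi(b-m)\,\nu(db)\le\mathbb E\,\Phi(\beta)$ for every convex function $\Phi$.

*Step 1: a coupling.* If $\beta-h\in\Omega_n$, then $Z_\beta\ge f-C$ by (4). Bound II with $\tau=1$, a change of variable and Jensen's inequality give

$$e^{-4\mathcal E+CL^2}\ge\mathbb P(\beta-h\in\Omega_n)\ge p_n(\gamma)\,e^{-|h|^2/2-\langle m,h\rangle}.$$

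By Theorem 2.1 and (4), it follows that $\langle m,h\rangle\ge2\mathcal E-CL^2$. Therefore

$$\mathrm{KL}\big(\nu\,\|\,\mathsf{No}(h,I)\big)=-\log p_n(\gamma)-\langle m,h\rangle+|h|^2/2\le CL^2.\tag{9}$$

So there is a random vector $\Delta$, defined jointly with $\beta$, such that $\beta+h+\Delta\sim\nu$ and $\mathbb E|\Delta|^2\le CL^2$. In particular $d=\mathbb E\Delta$ satisfies $|d|\le CL$, and $|m|\le CL^{3/2}$.

Fix a continuous function $\psi\ge0$ with compact support; constants may now depend on $\psi$. On its support, $Z_h=aL+O(\log L)$. Steps 2–4 show that

$$\int\psi Z_d=o(L).\tag{10}$$

*Step 2: the lower half of (10).* Cut the line into intervals $I$ of length $\delta\equiv L^{-2}$, and put $\psi_I\equiv\int_I\psi$. Uniformly over choices of points $v_I\in I$,

$$\Big|\sum_I\psi_I\phi(v_I)-\int\psi\phi\Big|\to0.\tag{11}$$

To see this, write the squared norm as $\sum_{I,I'}\iint K\,d\sigma_I\,d\sigma_{I'}$, where $\sigma_I$ is a mass $\psi_I$ at $v_I$ minus the measure $\psi\mathbf 1_I\,du$. Fix a small $\eta>0$. Equal or adjacent intervals contribute $O(\delta L)$, since $K\le L$. The other pairs within distance $\eta$ contribute at most $C\int_0^\eta G$. On the remaining pairs $K$ converges uniformly to the uniformly continuous kernel $G(u-v)$, and each $\sigma_I$ has total mass zero, so they contribute $o(1)$. Letting $\eta\downarrow0$ proves (11).

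Now let $v_I$ minimize $Z_\beta$ over the closure of $I$. By (3), $\mathbb EZ_\beta(v_I)=-aL+O(\log L)$ whenever $\psi_I>0$. Since $Z_{\beta+h+\Delta}\ge0$,

$$0\le\mathbb E\sum_I\psi_IZ_{\beta+h+\Delta}(v_I)=O(\log L)+\mathbb E\Big\langle\Delta,\sum_I\psi_I\phi(v_I)\Big\rangle=\int\psi Z_d+o(L).$$

*Step 3: the mean is nearly a potential.* Let $\lambda\equiv\sqrt{2\pi}$ and $\Phi(b)\equiv\sup_u\cosh\big(\lambda Z_b(u)\big)$, a convex function. Since $Z_b$ vanishes at infinity, $\Phi(b)\le1+\lambda\int|Z_b'|\cosh(\lambda Z_b)$. Exponential tilting and Lemma 2.3(2, 3) give

$$\mathbb E\,\Phi(\beta)\le1+\lambda\int|\phi'(u)|\,\big(1+\lambda|\phi(u)|\big)\,e^{\pi K(u,u)}\,du\le Cn^2\sqrt L .$$

As $\lambda a=2$, the inequalities of Hargé and Markov show that

$$\sup_u|Z_{b-m}(u)|\le aL+\sqrt L\tag{12}$$

with $\nu$-probability tending to one.

Set $\Lambda\equiv\{u:Z_m(u)\le aL+2\sqrt L+\gamma\}$, and let $q$ be any unit vector with $Z_q\le0$ on $\Lambda$. Note that $|Z_q|\le\sqrt L$ everywhere. Let $E$ be the set of $b\in\Omega_n$ that satisfy (12) and $\langle b-m,q\rangle\ge-2$. Under $\nu$ the variance of $\langle b,q\rangle$ is at most one, so $\nu(E)\ge1/2$.

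For $b\in E$ we have $Z_{b-q}\ge Z_b\ge\gamma\sqrt s$ on $\Lambda$, and $Z_{b-q}\ge\gamma$ off $\Lambda$. Thus $E-q\subset\Omega_n$, and

$$p_n(\gamma)\ge\mathbb P(\beta\in E-q)=\mathbb E\big[e^{\langle\beta,q\rangle-1/2}\mathbf 1_{\{\beta\in E\}}\big]\ge\tfrac12\,p_n(\gamma)\,e^{\langle m,q\rangle-5/2}.$$

So $\langle m,q\rangle\le\frac52+\log2<4$. The vectors $q$ are exactly the unit vectors in the polar of the convex cone generated by $\{\phi(u):u\in\Lambda\}$. Hence $m$ lies at distance less than $4$ from that cone. In other words, there is a finitely supported measure $\mu\ge0$ on $\Lambda$ with $|m-\int\phi\,d\mu|\le4$. Writing $K\mu(u)\equiv\int K(u,v)\,\mu(dv)$, we obtain

$$|Z_m-K\mu|\le4\sqrt L\ \text{ on }\mathbb R,\qquad K\mu\le aL+C\sqrt L\ \text{ on the support of }\mu.\tag{13}$$

*Step 4: the upper half of (10).* Let $\mu_0$ be the restriction of $\mu$ to $[-L/2,L/2]$. By (5),

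$$\int\chi\,d\mu\le C\Big\langle h^{(2)}+h^{(3)},\int\phi\,d\mu\Big\rangle\le CL^2 .$$

For $u$ in the support of $\psi$ and $|v|>L/2$, we have $K(u,v)\le Ce^{-|v|/2}\le Cn^{-1/4}\chi(v)$. Hence $\int\psi\,K(\mu-\mu_0)\to0$.

Fix $0<\eta<1$. Uniformly in $u,v\in[-L/2,L/2]$,

$$K(u,v)\ge G_\eta(u-v)-o(1)\,e^{-|u-v|/4}.\tag{14}$$

Indeed, Lemma 2.3(2) gives $K\ge G_\eta(0)$ when $|u-v|$ is below a small constant depending on $\eta$, and Lemma 2.3(1) covers the other pairs. In particular $K\ge G(1)/2$ on this range when $|u-v|\le1$. So, by (13), $\mu_0$ gives mass at most $CL$ to each unit interval.

It now follows from (13) and (14) that $G_\eta*\mu_0\le aL+o(L)$ at the atoms of $\mu_0$. The function $G_\eta*\mu_0$ is convex between consecutive atoms, and decreases as one moves outward from the extreme atoms. The same bound therefore holds on all of $\mathbb R$. Using Lemma 2.3(1) and the mass bound again,

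$$\int\psi\,K\mu_0\le aL\int\psi+CL\int_0^\eta G+o(L).$$

Divide by $L$, let $n\to\infty$, and then let $\eta\downarrow0$. With (13) this gives $\limsup L^{-1}\int\psi Z_d\le0$, and (10) is proved.

*Step 5: conclusion.* Since $0\le K\le2G$, the integral operator with kernel $K$ has norm at most $2A$ on $L_2(\mathbb R)$. Equivalently, $\int Z_b^2\le2A|b|^2$ for all $b$. So $Z_d/L$ is bounded in $L_2(\mathbb R)$, and by (10) it tends weakly to zero. For each fixed $k$,

$$d_k=(k+\tfrac12)\int Z_d(u)\,s(u)^{3/2}P_k(\tanh u)\,du=o(L).$$

Together with $|d|\le CL$, this gives $\int_{-1}^1\theta_d^2=\sum_kd_k^2/(k+\frac12)=o(L^2)$.

By Hargé's inequality, the $\nu$-expectation of $\int_{-1}^1\theta_{b-m}^2$ is at most $\sum_{k\le n}(k+\frac12)^{-1}=O(L)$. By (4), $Z_h/L\to a$ pointwise and boundedly, so $\theta_h/L\to a(1-x^2)^{-1/4}$ in $L_2[-1,1]$. The theorem follows from $\theta_b=\theta_h+\theta_d+\theta_{b-m}$. ∎

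**Remark 2.5.** *The divergence of $\nu$ from the unconditioned law is $-\log p_n(\gamma)\sim\kappa L^3$. By (9), the deterministic shift $h$ accounts for all but $O(L^2)$ of it.*

## 3 An Example

Consider the Poisson regression model $Y_i\sim\mathsf{Po}\big(\theta(X_i)\big)$ on $[-1,1]$. As in Pillai et al. (2007), let $\Theta_\gamma$ be the set of functions in a fixed Hölder class that are bounded below by $\gamma>0$. Give the degree $J=n\ge1$ a weight $\pi_n>0$, and draw the coefficients of $P_0,\dots,P_J$ independently from $\mathsf{No}(0,\sigma^2)$. Those authors use Poisson weights; here the weights need not be summable.

Let $\Pi$ be the restriction of this measure to $\{\theta\in\Theta_\gamma\}$, normalized when it is finite.

**Corollary 3.1.**

1. *If $\pi_n=\exp(c\log^3n)$ with $c\ge0$, then $\Pi$ is proper if and only if $c<\kappa$.*
2. *For the flat weights $\pi_n\equiv1$, the quantity $-\log\Pi(J\ge n)$ has the expansion (1), and $\Pi$ gives positive mass to every uniform ball in $\Theta_\gamma$.*
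3. *For any weights, under $\Pi(\cdot\mid J=n)$ and in mean square as $n\to\infty$,*

$$\frac1{2\log n}\int_{-1}^1\theta(x)\,dx\to\frac{4\pi\sigma}{\Gamma(1/4)^2}.$$

*Proof.* Before normalization, degree $n$ has mass $\pi_np_n(\gamma/\sigma)$. By (1), its logarithm in part 1 is

$$(c-\kappa)L^3+\tfrac{21}4\kappa L^2\log L+O(L^2).$$

The masses are summable for $c<\kappa$ and tend to infinity for $c\ge\kappa$.

For part 2, the single term $p_n(\gamma/\sigma)$ bounds the tail from below. For the upper bound, put $\Psi(t)\equiv\kappa(t-\frac74\log t)^3-Ct^2$. For large $C$ and $k$ we have $p_k(\gamma/\sigma)\le k^{-2}e^{-\Psi(\log k)}$, and $\Psi$ is eventually increasing, so the sum over $k\ge n$ is at most $e^{-\Psi(L)}$. Given $\theta_0\in\Theta_\gamma$ and $\epsilon>0$, some polynomial lies within $\epsilon/4$ of $\theta_0+\epsilon/2$. All nearby coefficient vectors give elements of $\Theta_\gamma$ within $\epsilon$ of $\theta_0$.

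Part 3 follows from Theorem 2.2, since $\frac a2\int_{-1}^1(1-x^2)^{-1/4}\,dx=4\pi/\Gamma(1/4)^2$. ∎

**Remark 3.2.** *Positivity alone turns a flat prior on the degree into a proper one, with all moments finite. It also moves the components of high degree toward a U-shaped mean of size $\sigma\log J$, whatever the value of $\gamma$. Zhou et al. (2020) describe a related shift of mass for normal priors truncated to the positive orthant.*

## 4 Discussion

The cube in (1) comes from the endpoints. A log-correlated field on a bounded domain must be lifted by an amount of order $\log n$, at a cost of order $\log^2n$. Near $\pm1$ the Legendre series repeats this structure on about $\log n$ weakly dependent scales, and each scale must be paid for. The coefficient $\frac74$ is the sum of two terms: $\frac34$ from the maximum of a log-correlated field, and $1$ from the block length $1/\log n$.

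The results concern normal coefficients and the normalization $P_k(1)=1$ given by Rodrigues' formula. Rescaling the basis to be orthonormal destroys the logarithmic correlations, and our theorems do not cover that case. We have not identified the $O(\log^2n)$ remainder, which may be substantial at the degrees used in practice. It seems likely that Jacobi series with parameters above $-\frac12$ obey a similar cubic law, but we have not proved this.

## Appendix

*Proof of Lemma 2.3.* Let $F_n\equiv\sum_{k\le n}P_k$. Summing the Dirichlet–Mehler formula (Szegő, 1975, §4.8) gives Fejér's representation

$$F_n(\cos\alpha)=\int_\alpha^\pi\big[1-\cos(n+1)y\big]\,g_\alpha(y)\,dy,\qquad g_\alpha(y)\equiv\frac1{\pi\sin(y/2)\sqrt{2\cos\alpha-2\cos y}},\tag{15}$$

for $0<\alpha<\pi$. Put $r\equiv2\sin(\alpha/2)$. The substitution $\cos(y/2)=\cos(\alpha/2)\sin z$ shows that $\int_\alpha^\pi g_\alpha=1/r$.

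The function $g_\alpha$ is positive and decreasing, and $\big|\int_\alpha^{y}\cos(n+1)z\,dz\big|\le(y-\alpha)\wedge\frac2{n+1}$. Integrating over the level sets of $g_\alpha$, we see that the oscillatory part of (15) is bounded by the integral of $g_\alpha$ over $(\alpha,\pi\wedge(\alpha+\frac2{n+1}))$. Also $\cos\alpha-\cos y\ge c(y-\alpha)\sin\alpha$, by concavity of the sine. Hence, for all $n\ge0$,

$$|rF_n(\cos\alpha)-1|\le1\wedge\frac{C}{\sqrt{(n+1)\sin\alpha}}.\tag{16}$$

*Part 1.* Put $t\equiv|u-v|$, $\rho\equiv\sqrt{2\cosh t-2\cos\omega}$ and $\bar s\equiv\sqrt{s(u)s(v)}$. Define $\alpha$ by $\cos\alpha=\tanh u\tanh v+\bar s^2\cos\omega$. Then

$$r=\bar s\rho,\qquad 2\cos(\alpha/2)=\bar s\sqrt{2\cosh(u+v)+2\cos\omega}\ge c\,\bar s\,(\pi-\omega).$$

It follows that $\sin\alpha\ge c\,\bar s\,\big(\rho\wedge(\pi-\omega)\big)$. The product formula $P_k(\tanh u)P_k(\tanh v)=\pi^{-1}\int_0^\pi P_k(\cos\alpha)\,d\omega$ gives

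$$K(u,v)=\frac1\pi\int_0^\pi\frac{rF_n(\cos\alpha)}{\rho}\,d\omega.\tag{17}$$

By (16), $0\le K\le2G$ and

$$|K(u,v)-G(t)|\le\frac C{\sqrt{n\bar s}}\int_0^\pi\Big(\frac1{\rho^{3/2}}+\frac1{\rho\sqrt{\pi-\omega}}\Big)d\omega.\tag{18}$$

We have $\rho\ge c(t+\omega)$, and $\rho\ge ce^{t/2}$ for $t\ge1$. So the integral is at most $C(1+t^{-1/2})e^{-t/2}$. Since $n\bar s\ge N(u)e^{-t/2}$, part 1 follows.

*Part 2.* Write $N=N(u)$. For $t\ge1/N$, use part 1 and (2). For $t<1/N$, the range $\omega<1/N$ contributes $O(1)$ to (17), because $rF_n/\rho\le(n+1)\bar s\le CN$. On the range $\omega\ge1/N$, replacing $rF_n$ by $1$ costs $O(1)$, by the bound used in (18). There $1/\rho=1/\omega+O(1+t^2/\omega^3)$, which integrates to $\log N+O(1)$. The bound on $K(u,u)$ follows when $N\ge1$; otherwise $K(u,u)\le(n+1)s(u)\le2$.

*Part 3.* On $(-1,1)$ we have the classical bounds (Szegő, 1975, Theorems 7.3.3 and 7.32.2)

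$$|P_k(x)|\le1\wedge C(k+1)^{-1/2}(1-x^2)^{-1/4},\qquad |P_k'(x)|\le Ck^{1/2}(1-x^2)^{-3/4}.$$

The first gives the bound on $\phi_k$. The second gives $|\phi_k'|\le\frac12\sqrt s+Cs\sqrt k$, and we square and sum over $k$.

*Part 4.* With $x=\tanh u$, the sum equals $\frac12\sqrt s\,[F_n(x)+F_n(-x)]$, and $F_n\ge0$ by (15). If $N(u)\le N_0$, then $|x|=\cos\alpha$ with $\alpha\le\pi N_0/(2n)$. Since $g_\alpha(y)\ge2/(\pi y^2)$,

$$F_n(|x|)\ge\frac{2(n+1)}\pi\int_{(n+1)\alpha}^{(n+1)\pi}\frac{1-\cos z}{z^2}\,dz\ge c(N_0)\,n .$$

*Part 5.* The sum equals $\sqrt s\,(F_n-F_{k-1})(\cos\alpha)$, where $\cos\alpha=\tanh u$ and $F_{-1}\equiv0$. Here $r\ge\sin\alpha=s$. For $k\le n/2$, (16) bounds the sum by $2s^{-1/2}$, which suffices. For $k>n/2$, (16) bounds it by $Cn^{-1/2}s^{-1}$, and part 3 bounds it by $Cn^{-1/2}(n-k+1)$. The geometric mean of these two bounds is the claim.

*The integral of $G$.* By orthogonality, $\int K(u,v)s(v)^{3/2}\,dv=2\sqrt{s(u)}$. Let $n\to\infty$, using part 1 and dominated convergence, and then integrate over $u$. Since $\int s^p$ is the beta integral $\mathrm B(p/2,1/2)$,

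$$\int G=\frac{2\,\mathrm B(1/4,1/2)}{\mathrm B(3/4,1/2)}=\frac{\Gamma(1/4)^2}{2\,\Gamma(3/4)^2}=A.\qquad∎$$
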